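# A many-sorted counterexample to the modularity of rewrite-based satisfiability procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modularity theorem of Armando, Bonacina, Ranise and Schulz asserts that superposition terminates on a union of variable-inactive theories without shared function symbols, if it terminates on each of them. We show that this fails for strategies that simplify their clauses, as theorem provers do. We give a many-sorted, variable-inactive presentation $\mathcal W$ with four clauses, and a class of lexicographic path orderings. Under these orderings, every fair strategy that applies contraction promptly terminates on $\mathcal W$ together with any finite set of ground flat literals. Yet, for a suitable precedence on constants, finite saturation becomes impossible after adding one ground disjunction, or a small problem in the theory of lists or arrays. Every non-convex theory supplies such a problem. As long as the ordering and signature are fixed, the lower bound holds for all search plans, all added lemmas, and all contraction rules justified by standard redundancy.

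## 1. Introduction

A superposition prover decides satisfiability modulo a theory if it halts on the axioms together with any finite set of ground literals. This has been established for a number of data structures [2, 1]. Applications mix theories, so it matters whether termination can be proved one theory at a time.

The modularity theorem [1, Theorem 4.1 and its corollary] says that it can. It requires that the theories share no function symbols and be *variable-inactive*, which prevents paramodulation from variables. Its proof reduces the interaction between theories to paramodulations from constants into constants, and concludes from the finiteness of the set of constants.

The conclusions of those paramodulations, however, take part in further inferences. Moreover, a theory tested on sets of literals receives an equation $a\simeq b$ as a unit clause, which can simplify the axioms. From another theory it may receive only $a\simeq b\vee C$, which cannot. We show that this difference can make finite saturation impossible. Our results are:

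- A *termination theorem* for a many-sorted, variable-inactive theory $\mathcal W$. It holds for all finite sets of ground flat literals, all orderings in a class of lexicographic path orderings, and all fair strategies that do not neglect contraction (Theorem 3.1).
- A *lower bound* under the same orderings. Suppose another set of clauses leaves $a\simeq b$ open, in a sense defined below. Then every saturated set obtained from its union with $\mathcal W$, by adding consequences in the same signature and removing redundant clauses, has clauses with arbitrarily many literals (Theorem 4.1).
- *Counterexamples to modularity* with the theories of lists and arrays of [1], under orderings that are good for both components (Theorem 4.2). Every non-convex theory causes the same divergence for some input and some precedence on constants (Theorem 4.3).

Some assumption on contraction is needed for the first result: $\mathcal W$ does not meet the hypothesis of the modularity theorem if that hypothesis is read as covering strategies that never simplify. The termination proofs in [1] for lists and for integer offsets modulo also invoke simplification.

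### 1.1 Previous work

The rewriting approach originates in [2], and its use for combining theories is surveyed in [5]. Bonacina and Echenim [4] use variable-inactivity to pass from ground literals to ground formulae. Corollary 1 below shows that, for $\mathcal W$, this passage cannot be made by saturating the axioms together with the ground clauses. Other combination results rest on schematic saturation [8] or concern another calculus [10]. We make no claim about them.

The closest negative result is that of Bonacina et al. [6], who show that a disjoint union of decidable theories may be undecidable when stable infiniteness fails. Our unions with lists and arrays remain decidable, and only saturation fails. Toyama's counterexample [12] concerns termination of rewriting, which is not at issue here, since a single ordering orients all rewrite steps. We know of no earlier counterexample to the modularity theorem.

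Section 4 adapts the model construction and the minimal-counterexample argument of Bachmair and Ganzinger [3].

## 2. Background

We work in many-sorted logic, with equality as the only predicate and with finite signatures. A *ground flat literal* has the form $c\simeq d$, $c\not\simeq d$ or $F(c_1,\ldots,c_n)\simeq d$, where $c,d,c_i$ are constants. Given an ordering $\succ$ on terms, the literals $l\simeq r$ and $l\not\simeq r$ are compared as the multisets $\{l,r\}$ and $\{l,l,r,r\}$. Clauses are compared as multisets of literals.

The inference system $\mathcal{SP}$ of [1] has four expansion rules: Superposition, Paramodulation, Reflection and Equational Factoring. In the first two, a strictly maximal equation of the *rewriting premise* is applied to a non-variable subterm in a maximal literal of the *rewritten premise*. In each of the two literals, the side used must not be smaller than or equal to the other side. We call it *active*. The rewritten literal must be strictly maximal if it is positive. (Figure 1 of [1] prints strictness for negative literals too. We follow [9], to which [1] refers for completeness.)

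The contraction rules are Strict Subsumption, Simplification by unit equations, and Deletion of clauses containing a trivial equation $t\simeq t$. As in the counting arguments of [1], variants are identified and repeated literals in a derived clause are merged. Ground instances remain multisets.

An *instance of $N$* is a ground instance of a clause in $N$. A ground clause is *redundant* if it follows from smaller instances of $N$. Consider the ground instances of expansion inferences from $N$ that obey the ordering constraints and in which the rewritten premise, if any, is the greater one. The set $N$ is *saturated* if each of them either has a redundant premise, or has a conclusion that follows from instances of $N$ smaller than its greatest premise. Sets saturated in the sense of [1] have this property.

The *limit* of a derivation is its set of persistent clauses. It is equivalent to the input, and it is saturated if the derivation is fair. A derivation stops if it generates the empty clause $\Box$. A presentation is *variable-inactive* if, on ground inputs, no clause in the limit of a fair derivation has a maximal literal $t\simeq x$ with $x$ not occurring in $t$.

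**Definition 1.** A *reducer* for a ground term $l$ in an interpretation $\Gamma$ is an irredundant instance $C\vee l\simeq r$ of $N$ such that $l\succ r$, the equation $l\simeq r$ is strictly maximal, and $C$ is false in $\Gamma$.

**Theorem 2.1** (Bachmair and Ganzinger [3]; see also [9]). *If $N$ is saturated and $\Box\notin N$, there is a convergent ground rewrite system $R$ such that the ground terms modulo $R$ form a model of $N$, and every rule $l\to r$ of $R$ comes from a reducer $C\vee l\simeq r$ in this model.*

**Definition 2.** A derivation is *prompt* if

1. no expansion inference is repeated or has a premise containing a trivial equation, and
2. for each persistent unit clause, only finitely many expansion steps have a premise that this clause could simplify or strictly subsume.

A strategy is prompt if all its derivations are.

A strategy that contracts eagerly and does not repeat inferences is prompt. The definition also allows simplification and subsumption to be postponed for any finite time, as happens in given-clause loops.

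## 3. Rewrite-based satisfiability: the theory of switches

### 3.1 The presentation

The theory $\mathcal W$ has sorts KEY, POS, NODE and COL. It has constants $a,b$ of sort KEY and $0$ of sort POS, and function symbols

- $s,q:\mathrm{POS}\to\mathrm{POS}$,
- $f:\mathrm{KEY}\times\mathrm{POS}\to\mathrm{NODE}$ and $g:\mathrm{POS}\to\mathrm{NODE}$,
- $h:\mathrm{NODE}\to\mathrm{COL}$ and $k:\mathrm{POS}\to\mathrm{COL}$.

Its axioms are

$$
\begin{aligned}
&g(s(x))\simeq f(a,x)\ \vee\ g(s(x))\simeq f(b,q(x)) &&\text{(W1)}\\
&f(b,q(x))\not\simeq f(b,x) &&\text{(W2)}\\
&h(f(b,x))\simeq h(g(x)) &&\text{(W3)}\\
&h(g(x))\not\simeq k(x). &&\text{(W4)}
\end{aligned}
$$

Input problems may use further constants of any sort.

**Definition 3.** An ordering is *$\mathcal W$-good* if it is the left-to-right lexicographic path ordering of a total precedence in which
$$h>k>s>f>g>q>\text{all other function symbols}>\text{all constants},$$
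and $b$ is the least constant of sort KEY.

All orderings below are $\mathcal W$-good. In particular, compound terms are greater than constants. Put
$$U=g(s(x)),\qquad A_c=f(c,x),\qquad B=f(b,q(x)).$$
For every constant $c\ne b$ of sort KEY,
$$U\succ A_c\succ B\succ A_b\succ g(x).$$
A term with root $h$ is greater than every $h$-free term whose variables it contains. A term with root $k$ is greater than every term without $h$ and $k$ whose variables it contains.

Axiom (W1) acts as a switch. Its greater literal is $U\simeq A_a$, which together with (W3) can feed a loop when $a$ equals $b$. But once $a$ has been *simplified* to $b$, the greater literal becomes $U\simeq B$, which leads to a dead end.

### 3.2 Termination

Let $S$ be a finite set of ground flat $\mathcal W$-literals. Write $c\sim d$ if the equations of sort KEY in $S$ entail $c\simeq d$.

Let $\Gamma_0$ be the interpretation with a single key, with the natural numbers as positions and nodes, with $s$ and $q$ as the successor, and with $f(c,n)=g(n)=n$. In $\Gamma_0$, the terms $U$ and $B$ have the same value, and all $A_c$ have another.

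**Lemma 1.** *Every clause in a prompt derivation from $\mathcal W\cup S$ belongs to one of these classes:*

- *(i) the empty clause;*
- *(ii) ground flat unit clauses of sort KEY or POS;*
- *(iii) (W2), (W3), and $h(g(x))\simeq h(g(x))$;*
- *(iv) clauses true in $\Gamma_0$, in the single variable $x$, whose sides are among $U$, $B$ and the $A_c$ with $c\sim a$;*
- *(v) clauses $h(t)\not\simeq k(v)\vee C$ in the single variable $x$, where $t$ is $g(x)$, $g(q(x))$, $B$ or an $A_c$ with $c\sim a$, the literals of $C$ have sort NODE, and $v$ and all sides in $C$ contain $x$;*
- *(vi) ground clauses with literals of sort NODE or COL, in which at most one literal contains $h$ or $k$, the symbol $k$ occurs at most once, and a positive literal containing $k$ is flat.*

*Proof:* The input clauses are in these classes. In (v), the first literal is the greatest under every substitution, and its active side is $h(t)$. We go through the possible steps.

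- *Steps on (ii).* By the sorts, only equations of (ii) can rewrite a clause of (ii). These steps and Reflection yield (i) or (ii).

- *Rewriting a non-ground clause by (ii).* An equation of sort KEY replaces some $c\ne b$ by a constant $d\sim c$, which preserves the class. An equation of sort POS can only overlap $s(x)$ or $q(x)$. This grounds the clause and yields (vi).

- *Rewriting a non-ground clause by (iv).* A clause made only of $B\simeq A_b$ and $A_b\not\simeq A_b$ is false in $\Gamma_0$. Since the premise has no trivial equation, its maximal literal is therefore greater than $B\simeq A_b$. So the active side is $U$ or an $A_c$ with $c\neq b$. Among the non-variable subterms of active sides of non-ground clauses, such a term unifies only with its own variants, with one exception: $U$ unifies with $t=g(x)$ in (v). We call that inference a *growing step*. In all cases the conclusion is in the class of the rewritten premise, which is (iv) or (v). Truth in $\Gamma_0$ is preserved by soundness.

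- *Rewriting a non-ground clause by (W3).* The overlap of (W3) with itself gives the trivial equation in (iii). In (v), it changes $t=A_b$ to $g(x)$, or $t=B$ to $g(q(x))$, without instantiating the clause.

- *Reflection and Equational Factoring on non-ground clauses.* They apply only to (iv). Two distinct sides in such a clause do not unify, so the conclusion is in (iv).

- *Simplification of non-ground clauses.* The only possible simplifiers are equations of sort KEY, (W3), and the non-trivial unit equations of (iv), which have the form $U\simeq B$ or $A_c\simeq A_d$. They preserve the classes, do not apply to (iii), and do not increase the depth of terms of sort POS.

- *Remaining steps.* These involve a clause of (vi). Every subterm of sort NODE or COL in a non-ground clause contains $x$, so the conclusion is ground. All ground instances of (iii)–(v) are in (vi). In (vi), a literal containing $h$ or $k$ is the greatest one. If the rewriting premise has such a literal, then it is the equation used, and it rewrites the corresponding literal of the other premise. Equational Factoring applies only if there is no such literal. Finally, the smaller side of an equation never contains $k$, and constants rewrite only to constants. Hence the conclusion is in (vi) or is $\Box$. ∎

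Now fix a fair prompt derivation from $\mathcal W\cup S$ that never generates $\Box$. Let $R$ be the system given by Theorem 2.1 for its limit. The rules of $R$ of sort KEY or POS are persistent clauses of (ii). Terms of these sorts that are equal modulo the equations of $S$ have the same $R$-normal form.

**Lemma 2.** *The derivation contains finitely many non-ground clauses.*

*Proof:* Classes (iii) and (iv) are finite. Every generated clause of (v) has exactly one parent in (v), so it descends from (W4) along a single line. Its terms of sort POS have depth at most one plus the number of growing steps on that line. It suffices to bound this number.

Suppose $a\not\sim b$. A growing step turns $t$ into $B$ or an $A_c$ with $c\sim a$. The term $t$ can return to $g(x)$ only from $A_b$, which is excluded by (v). So a line has at most one growing step.

Suppose $a\sim b$. Every constant $c\sim a$ other than $b$ is reducible by a persistent equation. Also (W2) is persistent, since no non-empty clause in Lemma 1 simplifies or strictly subsumes it. By promptness, all but finitely many growing steps have a rewriting premise with these properties:

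- its sides are among $U$, $B$ and $A_b$;
- it contains neither a trivial equation nor $B\not\simeq A_b$.

Such a premise is true in $\Gamma_0$, so it contains $U\simeq B$ or $U\not\simeq A_b$. Both are greater than $U\simeq A_b$. The equation used is therefore $U\simeq B$. From then on $t$ is $B$ or $g(q(x))$, and the line has no further growing step. ∎

**Lemma 3.** *The derivation has finitely many expansion steps.*

*Proof:* We define a norm on ground terms. For $t$ of sort POS, let $\|t\|=0$ if $t$ equals a constant modulo the equations of sort POS in $S$. Otherwise $t$ is $s(t')$ or $q(t')$, and we let $\|t\|=\|t'\|+1$.

These equations are flat. By induction on the number of rewrite steps, all subterms of a term of norm $0$ have norm $0$, and terms equal modulo the equations have the same norm. Consequently:

- if $\|t\|>0$, then $\|s(t)\|=\|q(t)\|=\|t\|+1$;
- if $t$ is $R$-irreducible, then $\|t\|$ is its depth.

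Give all other constants norm $0$, and put
$$\|g(t)\|=\|k(t)\|=\|f(b,t)\|=\|t\|,\qquad \|f(c,t)\|=\|t\|+1\ \ (c\ne b),\qquad \|h(u)\|=\|u\|.$$
The norm of a clause is the largest norm of its sides. Rewriting by (ii) does not increase it. By Lemma 2 there is an $m\ge1$ such that the instance $x\mapsto t$ of any non-ground clause in the derivation has norm at most $\|t\|+m$.

Call a clause of (vi) *blocked* if it contains a literal $u\not\simeq k(t)$ with $\|t\|>0$. This literal is the greatest, so a blocked clause is never a rewriting premise. Reflection cannot remove the literal, because $k$ occurs only once. No equation rewrites $k(t)$ at the root, because $t$ is not a constant. Thus every step on a blocked clause yields a blocked clause.

We claim that clauses of (vi) have norm at most $m$ if unblocked, and at most $2m$ if blocked. This holds for the input, and steps with ground premises preserve it. Consider a step, possibly a simplification, between a ground clause $D$ and a non-ground clause instantiated by $x\mapsto t$.

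- If $\|t\|=0$, the instance has norm at most $m$. This case includes $D$ in (ii).
- Let $\|t\|>0$, and let the non-ground clause be in (iii) or (iv). The instance of the unified term has the largest norm in the instantiated clause. This norm is $\|t\|$ for (W3). Otherwise it is $\|t\|+1$, because the active side is not $A_b$. Since the unified term occurs in $D$, the conclusion has norm at most that of $D$.
- Let $\|t\|>0$, and let the non-ground clause be in (v). Then $D$ is the rewriting premise, so it is unblocked and $\|t\|\le m$. The conclusion is blocked and has norm at most $2m$.

This proves the claim.

There are finitely many persistent equations of sort POS. By promptness, in all but finitely many expansion steps the premises from (vi) are irreducible by them. Their terms of sort POS then have depth at most $2m$. Only finitely many clauses of (vi) satisfy this bound, because $s$ and $q$ are the only symbols that can be iterated. So finitely many clauses serve as premises, and no inference is repeated. ∎

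**Theorem 3.1.** *The presentation $\mathcal W$ is variable-inactive. Every fair, prompt, $\mathcal W$-good $\mathcal{SP}$-strategy terminates on $\mathcal W\cup S$ for every finite set $S$ of ground flat literals, and is therefore a satisfiability procedure for $\mathcal W$.*

*Proof:* All variables have sort POS. In any derivation, prompt or not, literals of sort POS occur only in ground unit clauses. So no literal has a variable as a side. Termination follows from Lemma 3, since there is no infinite sequence of contraction steps. ∎

## 4. Combination of theories

Add to $\mathcal W$ the clause $a\simeq b\vee c\simeq b$, where $a\succ c\succ b$. This clause can rewrite $a$ in an expansion step, but it cannot simplify (W1). Starting from (W4), and using (W1), the new clause and (W3) in turn, $\mathcal{SP}$ derives
$$h(g(x))\not\simeq k(s^n(x))\ \vee\ \bigvee_{j<n} g(s^{j+1}(x))\simeq f(b,q(s^j(x)))\ \vee\ c\simeq b\qquad(n\ge1).$$
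A well-chosen lemma might conceivably make these inferences redundant. We prove that no finite set of lemmas in the same signature does.

### 4.1 A lower bound for all saturated sets

**Definition 4.** A set $N$ is *faithful* to $S_0$ if it has the same signature, $S_0\models N$, and every instance of $S_0$ follows from instances of $N$ that are not greater than it.

The set $S_0$ is faithful to itself. Faithfulness is preserved by adding logical consequences, and by removing a clause that is subsumed by, or redundant with respect to, the remaining ones. Thus it holds at every stage of an $\mathcal{SP}$-derivation. It still holds if one adds rules such as contextual rewriting [3] or subsumption demodulation [7].

Let $Q$ be a set of clauses whose signature shares with that of $\mathcal W$ exactly the sort KEY and the constants $a,b$. Assume that each of its sorts has a ground term.

**Definition 5.** The set $Q$ *leaves $a\simeq b$ open* if

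1. $Q$ has a model in which its constants smaller than $a$ are pairwise distinct, and every such model satisfies $a\simeq b$; and
2. $Q$ has a model in which $a$ differs from all smaller constants.

**Theorem 4.1.** *Let $\succ$ be $\mathcal W$-good, and let $Q$ leave $a\simeq b$ open. Then $\mathcal W\cup Q$ is satisfiable, and every saturated set faithful to it has clauses with arbitrarily many literals.*

We begin with a family of models. Let $\mathbb P$ be the set of ground terms of sort POS, that is, the terms built from $0$, $s$ and $q$. Let $K$ be a model of $Q$, write $[\cdot]$ for values in $K$, and let $J\subseteq\mathbb P$.

The interpretation $\Gamma(K,J)$ extends $K$. Its positions are the elements of $\mathbb P$, each denoting itself. Its nodes are the elements of $\mathbb P$ and the pairs $(\alpha,t)$, where $\alpha$ is a key of $K$ and $t\in\mathbb P$. We put $f(\alpha,t)=(\alpha,t)$ and
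$$
g(t)=t\ \text{ if $t$ does not begin with $s$},\qquad
g(s(t))=\begin{cases}([a],t)&\text{if }t\notin J,\\ ([b],q(t))&\text{if }t\in J.\end{cases}
$$
Then (W1) and (W2) hold. Unless stated otherwise, $h$ and $k$ are two different constant functions, so that $\Gamma(K,J)$ is a model of $\mathcal W\cup Q$. This proves satisfiability.

Fix a saturated set $N$ faithful to $\mathcal W\cup Q$. The next lemma is the standard way of using saturation.

**Lemma 4.** *Let $D$ be the least instance of $N$ that is false in an interpretation $\Gamma$. Let its maximal literal have sides $l\succeq r$. Then:*

- *(a) $D$ is irredundant and $l\succ r$;*
- *(b) if that literal is positive, $D$ has no second literal $l\simeq r'$ such that $r\simeq r'$ is true in $\Gamma$;*
- *(c) no subterm of $l$ has a reducer in $\Gamma$ that is smaller than $D$.*

*Proof:* All instances smaller than $D$ are true, so $D$ is irredundant. By saturation, no inference with greatest premise $D$ and irredundant premises has a false conclusion. If $l=r$, the literal is negative and Reflection is such an inference. If (b) fails, Equational Factoring is one.

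Suppose that $C\vee l'\simeq r'$ is a reducer contradicting (c). It is true and $C$ is false, so $l'\simeq r'$ is true. If the occurrence of $l'$ lies within the substitution that produces $D$, replacing $l'$ by $r'$ in the substitution gives a smaller false instance. Otherwise Superposition or Paramodulation applies, with strict maximality of a positive literal ensured by (b). Its conclusion is false. ∎

For $t\in\mathbb P$, let $C_t$ be the instance $x\mapsto t$ of (W1). We show that no lemma can displace it.

**Lemma 5.** *Every $C_t$ is an irredundant instance of $N$.*

*Proof:* Let $K$ be given by Definition 5(2), and let $u=g(s(t))$. Obtain $\Gamma_*$ from $\Gamma(K,\emptyset)$ by giving $u$ the value $s(t)$, which no other ground term of sort NODE has. Then $C_t$ is false in $\Gamma_*$. The interpretations $\Gamma_*$, $\Gamma(K,\emptyset)$ and $\Gamma(K,\{t\})$ agree on all terms smaller than $u$.

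Let $D\preceq C_t$ be an instance of $N$ that is false in $\Gamma_*$. Its sides are at most $u$, and $u$ occurs only in positive literals $u\simeq w$ with $w\prec u$.

Since $D$ is true in $\Gamma(K,\emptyset)$, it contains a literal $u\simeq f(\kappa,t)$ with $[\kappa]=[a]$. By the choice of $K$, we have $\kappa\succeq a$. Since $D$ is true in $\Gamma(K,\{t\})$ and $[a]\ne[b]$, it also contains a literal $u\simeq f(\kappa',q(t))$, where necessarily $\kappa'\succeq b$. Hence $D\succeq C_t$, and so $D=C_t$.

Faithfulness implies that such a $D$ exists, so $C_t$ is an instance of $N$. All smaller instances are true in $\Gamma_*$, so it is irredundant. ∎

From now on, let $R$ be the system given by Theorem 2.1 for $N$. By faithfulness, the ground terms modulo $R$ satisfy $Q$. Let $K$ be the reduct of this model to the signature of $Q$.

**Lemma 6.** *$K$ satisfies $a\simeq b$.*

*Proof:* Suppose that some constant smaller than $a$ is $R$-reducible, and let $c$ be the least one. Its reducer $C\vee c\simeq d$ contains only constants that are at most $c$. The sides of a positive literal in $C$ are distinct. The sides of a negative literal in $C$ are smaller than $c$, hence irreducible, and hence identical.

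The reducer is therefore false whenever the constants smaller than $a$ are pairwise distinct. By Definition 5(1), it is false in some model of $\mathcal W\cup Q$. This contradicts $\mathcal W\cup Q\models N$.

So these constants are pairwise distinct in $K$, and Definition 5(1) applies. ∎

*Proof of Theorem 4.1:* Suppose that all clauses of $N$ have at most $n$ literals. We shall reinterpret $h$ and $k$ in $\Gamma=\Gamma(K,\emptyset)$ so that all instances of $N$ hold but an instance of (W4) fails. Note that $g(s(t))$ and $f(b,t)$ have the same value in $\Gamma$, by Lemma 6.

Call a ground term $h(u)$ *normal* if either

- $u=f(\kappa,t)$ with $\kappa$ irreducible by $R$, or
- $u=g(t)$ with $t$ not beginning with $s$.

For every ground term $h(u')$ there is exactly one normal $h(u)$ such that $u$ and $u'$ have the same value in $\Gamma$. Moreover $h(u)\preceq h(u')$.

Every non-normal term $h(u')$ has a subterm with a reducer in $\Gamma$ that contains neither $h$ nor $k$. If $u'=g(s(t))$, take $C_t$, using Lemma 5. Its smaller literal is false in $\Gamma$. If $u'=f(\kappa,t)$ with $\kappa$ reducible, take the reducer of an applicable rule of $R$. By the precedence, its sides are terms over the signature of $Q$, or $0$. So its literals have the same truth values in $\Gamma$ as modulo $R$.

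Let the domain of COL be the disjoint union of $\mathbb P$ and the set of normal terms. Put $k(t)=t$. We define $h$ by choosing values for the normal terms in increasing order. All other values are arbitrary.

The *level* of an instance is its greatest side. We show, by well-founded induction on the ground terms $l$ with root $h$, that the choices can be made so that all instances of level at most $l$ are true. Later choices do not affect these instances. Write $t_j=s^j(0)$.

*Base case.* The least term with root $h$ is $l_0=h(g(0))$, and all $h$-free terms are smaller. Give $l_0$ the value $t_{2n+1}$.

Let $D$ be an instance of level at most $l_0$. Each side of $D$ has at most one subterm of sort NODE. So there is an $i$, with $1\le i\le 2n+1$, such that $g(t_i)$ does not occur in $D$. Consider $\Gamma(K,\{t_{i-1}\})$ with the above domain for COL and with $k(t)=t$. In it, let $h$ take the value $t_{2n+1}$ on
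$$Z=\{0\}\cup\{([b],t_j):j<i\},$$
and a fixed value outside $\mathbb P$ elsewhere.

Each of $f(b,t)$ and $g(t)$ has its value in $Z$ exactly when $t\in\{t_0,\ldots,t_{i-1}\}$. Hence (W3) holds. So does (W4), because $t_{2n+1}$ is not in that set. We have obtained a model of $\mathcal W\cup Q$, and therefore of $D$. It agrees with our interpretation on every term of $D$, so $D$ is true in ours.

*Non-normal $l\succ l_0$.* The value of $l$ is already fixed. If an instance of level $l$ were false, the least false instance would have level $l$. The $h$-free reducer found above would contradict Lemma 4(c).

*Normal $l\succ l_0$.* First let $l$ denote itself. No smaller term has this value. Call the resulting interpretation $\Gamma_1$. If all instances of level $l$ are true, we are done.

Otherwise let $C$ be the least false instance. Its maximal literal is not negative, by Lemma 4(a) and the choice of the value of $l$. So $C=C'\vee l\simeq r$ with $l\succ r$. Give $l$ the value of $r$ instead, obtaining $\Gamma_2$. By Lemma 4(b), the equation $l\simeq r$ is strictly maximal and $C'$ remains false. Thus $C$ is a reducer for $l$ in $\Gamma_2$.

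Suppose that some instance of level $l$ is false in $\Gamma_2$, and let $D$ be the least one. If its maximal literal is negative, then $D\succ C$. If it is positive, then $l$ occurs in $D$ only in literals $l\simeq r'$ with $r'\prec l$, so $D$ is false in $\Gamma_1$ as well. Hence $D\succeq C$, and $D\neq C$ because $C$ is true in $\Gamma_2$. In both cases we contradict Lemma 4(c). This completes the induction.

The final interpretation satisfies all instances of $N$, and hence all instances of $\mathcal W$. By (W3), it gives the same value to $h(g(t_{j+1}))$, $h(f(b,t_j))$ and $h(g(t_j))$, for every $j$. Therefore $h(g(t_{2n+1}))$ has the value $t_{2n+1}$, which is also the value of $k(t_{2n+1})$. This contradicts (W4). ∎

### 4.2 Failure of modularity

A terminating fair derivation ends in a finite, saturated, faithful set. Theorem 4.1 therefore excludes termination.

Call a disjunction of ground equations *essential* for $Q$ if $Q$ entails it but entails none of its disjuncts. Suppose that $a\simeq b\vee c\simeq b$ is essential for $Q$, and that $b\prec c\prec a$ are the three least constants of $Q$. Then $Q$ leaves $a\simeq b$ open. Indeed, a model with $c\not\simeq b$ satisfies $a\simeq b$, and a model with $a\not\simeq b$ satisfies $c\simeq b$ and hence $a\not\simeq c$.

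**Corollary 1.** *Let $\succ$ be $\mathcal W$-good with $b\prec c\prec a$. Fair prompt strategies terminate on $\mathcal W\cup\{a\simeq b\}$ and on $\mathcal W\cup\{c\simeq b\}$. No fair derivation from $\mathcal W\cup\{a\simeq b\vee c\simeq b\}$ terminates.*

This already contradicts the modularity theorem. The single ground clause is itself a variable-inactive presentation, with no function symbols, on which $\mathcal{SP}$ terminates. The failure also occurs with the theories $\mathcal L$ of possibly empty lists and $\mathcal A$ of arrays, which are shown in [1] to satisfy the hypotheses of that theorem.

**Theorem 4.2.** *Identify KEY with the sort of lists, respectively the sort of array indices. For $\mathcal T=\mathcal L$ and for $\mathcal T=\mathcal A$, there are a $\mathcal T$-reduced set $S$ of ground flat $\mathcal T$-literals and an ordering that is both $\mathcal W$-good and $\mathcal T$-good, such that no fair derivation from $\mathcal W\cup\mathcal T\cup S$ terminates. No finite saturated set is faithful to $\mathcal W\cup\mathcal T\cup S$.*

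*Proof:* For lists, take
$$S=\{\mathrm{car}(b)\simeq e_1,\ \ \mathrm{cdr}(b)\simeq e_2,\ \ \mathrm{cons}(e_1,e_2)\simeq a,\ \ \mathrm{nil}\simeq c\}.$$
The axiom $y\simeq\mathrm{nil}\vee\mathrm{cons}(\mathrm{car}(y),\mathrm{cdr}(y))\simeq y$ gives $a\simeq b\vee c\simeq b$. This disjunction is essential: in the model of finite binary trees, $b$ may be either $\mathrm{nil}$ or $\mathrm{cons}(\mathrm{nil},\mathrm{nil})$.

For arrays, let $S$ consist of
$$\mathrm{store}(d_0,a,e)\simeq d_1,\quad \mathrm{store}(d_1,c,e)\simeq d_2,\quad \mathrm{select}(d_0,b)\simeq e_0,\quad \mathrm{select}(d_2,b)\simeq e_2,\quad e_0\not\simeq e_2.$$
The entry at $b$ has changed, so one of the two writes was at $b$. Either write can be the only such one. Again $a\simeq b\vee c\simeq b$ is essential.

Take a $\mathcal W$-good ordering whose least constants are $b\prec c\prec a$. It is $\mathcal L$-good because function symbols are above constants. It is $\mathcal A$-good if, in addition, array constants are above element constants. No reduction of $S$ is required, since it has no disequation between arrays. Apply Theorem 4.1 with $Q=\mathcal T\cup S$. ∎

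Only the non-convexity of these two theories was used.

**Theorem 4.3.** *Let $\mathcal T$ be a clausal presentation of a non-convex theory, in a signature disjoint from that of $\mathcal W$. One can identify KEY with a sort of $\mathcal T$, and choose a finite set $S$ of ground flat $\mathcal T$-literals and a $\mathcal W$-good ordering, so that no finite saturated set is faithful to $\mathcal W\cup\mathcal T\cup S$.*

*Proof:* Any essential disjunction yields an essential one with two disjuncts. To obtain it, take a minimal entailed subdisjunction and add to $S$ the negations of all but two of its equations.

Apply this to a witness of non-convexity, after skolemization. Flatten, and name the four sides by new constants. We get a set $S$ such that $a\simeq b\vee c\simeq d$ is essential for $Q=\mathcal T\cup S$. If necessary, add constants so that every sort has a ground term.

Some model satisfies $a\not\simeq b$, and hence $c\simeq d$. In this model one of $a,b$ differs from $c$, and by symmetry we may assume it is $a$. Let $b\prec d\prec c\prec a$ be the least constants. Then Definition 5(2) holds. If $b,c,d$ are pairwise distinct in some model, Definition 5(1) holds too, and Theorem 4.1 applies.

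Otherwise $b,c,d$ have the same sort, and $Q$ entails $b\simeq c\vee b\simeq d\vee c\simeq d$. There are two cases.

- If this disjunction is essential, reduce it to two disjuncts. They share a constant.
- If it is not, then $Q$ entails $b\simeq c$ or $Q$ entails $b\simeq d$. So $a\simeq b\vee d\simeq b$ or $a\simeq b\vee c\simeq b$ is essential.

After renaming, both cases give an essential disjunction $a\simeq b\vee c\simeq b$. Choose $b\prec c\prec a$ as the least constants, and apply Theorem 4.1. ∎

## 5. Discussion

Termination of simplifying strategies on all sets of ground literals, together with variable-inactivity, does not imply termination on a disjoint union. For the orderings considered, the implication cannot be restored by a better search plan, by stronger contraction within the standard redundancy criterion, or by lemmas in the given signature. The reason is visible in the base case of the proof of Theorem 4.1. A saturated set would have to express that two nodes are joined by an unbroken chain of switches, and a clause with few literals always misses one switch.

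The combined problems are not undecidable. Any model of $\mathcal W$ can be enlarged by new keys, so $\mathcal W$ is stably infinite on the shared sort. Its unions with lists and arrays are therefore decided by the many-sorted Nelson–Oppen method [11]. Case analysis escapes the lower bound because an individual branch is not faithful to the input. Corollary 1 shows that a single split can turn a problem with no finite saturation into two that terminate.

We do not claim that $\mathcal{SP}$ diverges on any combination of the particular theories studied in [1]. Termination on those combinations must, however, be justified by more than the hypotheses of the modularity theorem, for instance by a description of the generated clauses that also accounts for conditional equations between constants.

Our construction uses sorts to keep $\mathcal W$ from generating such conditional equations on keys by itself, and it uses non-convexity in both components. We leave open whether a lower bound as strong as Theorem 4.1 can refute modularity for one-sorted theories, or for convex ones.
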